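\documentclass[12pt]{amsart}

\usepackage[text={440pt,575pt},headheight=9pt,centering]{geometry}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{question}[thm]{Question}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand\RR{\mathbb{R}}
\newcommand\QQ{\mathbb{Q}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Universality of optimality regions in Poisson regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The parameter space of a Poisson regression model is covered by regions on which the support of a locally $D$-optimal design does not change. We determine which shapes these regions can have. For the Rasch Poisson counts model with any fixed interaction order $d\ge2$ they are, up to semi-algebraic homeomorphism and a product of intervals, exactly the locally closed semi-algebraic sets. Regions of full dimension realize the homotopy type of every finite simplicial complex, and deciding whether a given support is optimal for some parameter is hard for the existential theory of the reals. In contrast, if the weights are prescribed along with the support, the region is always convex.
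\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

In Poisson regression the best experiment depends on the parameters that it is meant to estimate. Kahle, Oelbermann, and Schwabe~\cite{KOS} proposed to treat all parameter values at once, by dividing parameter space into regions in which the optimal design, or at least its structure, stays the same. They observed that such regions are semi-algebraic and described the region of one saturated design, the corner design, in the Rasch Poisson counts model. Further work has treated the corner design without interactions~\cite{GHS20}, computational tests for emptiness of regions~\cite{Kahle}, continuous predictors~\cite{FGRS}, and paired comparisons~\cite{KRS}. These results concern saturated designs or small models, and they leave open what the regions look like in general.

We answer this question for every interaction order $d\ge2$. Our main result, Theorem~\ref{t:main}, says that every system of polynomial equations and inequalities with integer coefficients is a design problem. From the system one computes, in polynomial time, a set of experimental settings. The parameters for which this set supports a $D$-optimal design form a copy of the solution set, multiplied by a product of intervals. The model is not modified for this purpose: all binary settings are available and all parameters are free. The phenomenon is also not confined to exceptional parameter values, since strict inequalities yield regions of full dimension.

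The answer is very different for a design with prescribed weights. In Section~\ref{s:convex} we show that its region is convex, whether the design is saturated or not, and that any two such regions meet in a common face.

\subsection*{Notation}
A vertex $x$ of a cube $\{0,1\}^n$ is \emph{even} or \emph{odd} according to $|x|=\sum_i x_i$. In an \emph{alternating} sum or product over a set of vertices, even vertices have sign or exponent $+1$ and odd vertices have $-1$. A function on $\{0,1\}^n$ is a polynomial of degree less than $n$ if and only if its alternating sum vanishes. Statements in~\cite{KOS} are numbered as in its first arXiv version.

\section{The model and its regions of optimality}

We follow the setup of~\cite{KOS}. There are $k$ rules, each of which can be active or not, so that an experimental setting is a vector $x\in\{0,1\}^k$. In the \emph{interaction model of order $d$} the regression vector $f(x)\in\RR^p$ lists the squarefree monomials of degree at most $d$ in $x$, and the response is Poisson distributed with intensity $\lambda(x,\beta)=\exp(f(x)^T\beta)$. The entries $\beta_A$ of $\beta$ are indexed by the sets $A$ of at most $d$ rules. The word semi-algebraic always refers to the coordinates $\mu_A=e^{\beta_A}$.

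A \emph{design} is a probability vector $w$ on $\{0,1\}^k$. It is \emph{$D$-optimal} at $\beta$ if it maximizes the determinant of
\[
M(w,\beta)=\sum_x w_x\lambda(x,\beta)f(x)f(x)^T .
\]

\begin{defn}
The \emph{region of a design} $w$ is the set $R(w)$ of parameters at which $w$ is $D$-optimal. The \emph{region of a support} $X\subset\{0,1\}^k$ is the union $R(X)$ of the sets $R(w)$ over all designs with support exactly $X$.
\end{defn}

\subsection{Restricted sets of settings}\label{s:restricted}
As a tool we use the same problem on a subset $Z\subset\{0,1\}^k$. Let $W(Z)$ be the span of the vectors $f(x)$, $x\in Z$. Its dual is the space $V(Z)$ of polynomial functions of degree at most $d$ on $Z$. A design on $Z$ is optimal if it maximizes the determinant of $M$ as an operator on $W(Z)$. We describe parameters by the reciprocal intensities $v=1/\lambda$, which range over
\[
T(Z)=\{v\colon Z\to\RR_{>0} : \log v\in V(Z)\}.
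\]
For the full cube, $\mu\mapsto v$ is a bijection onto $T(Z)$ that is given by Laurent monomials in both directions. We write $R(Z,X)\subset T(Z)$ for the set of all $v$ at which some optimal design on $Z$ has support $X$.

Rescale the weights to $\nu_x=\dim W(Z)\,w_x/v(x)$ and put $N=\sum_x\nu_xf(x)f(x)^T$. The equivalence theorem of Kiefer and Wolfowitz~\cite[Section~9.4]{Puk} states that $\nu\ge0$ comes from an optimal design if and only if $N$ is invertible on $W(Z)$ and
\begin{equation}\label{eq:KW}
f(x)^TN^{-1}f(x)\le v(x)\quad\text{for all $x\in Z$, with equality if $\nu_x>0$.}
\end{equation}
Since $\log\det$ is strictly concave, all optimal designs have the same matrix $N=N(v)$. It is semi-algebraic in $v$, and it is continuous by uniqueness and compactness of the set of designs. We put $\|g\|_v^2=g^TN(v)^{-1}g$ for $g\in W(Z)$.

Condition~\eqref{eq:KW} depends only on $v$ and on the linear relations among the $f(x)$. We may therefore identify $Z$ with an injective affine image in another cube. The regions are invariant under scaling of $v$. If $Z$ is partitioned into sets $Z_j$ with $W(Z)=\bigoplus_jW(Z_j)$, then $N$ is block diagonal and
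\begin{equation}\label{eq:product}
R(Z,X)=\prod_jR(Z_j,X\cap Z_j).
\end{equation}

\begin{prop}\label{p:basic}
Every region $R(X)$ is a locally closed semi-algebraic set. Outside a finite union of hypersurfaces in parameter space, the optimal design is unique.
\end{prop}

\begin{proof}
By~\eqref{eq:KW}, $v\in R(X)$ if and only if $\|f(x)\|_v^2=v(x)$ on $X$ and $N(v)$ lies in the relative interior of the cone generated by the matrices $f(x)f(x)^T$, $x\in X$. Both conditions are semi-algebraic and locally closed. If there are two optimal designs, then the matrices $f(x)f(x)^T$ with $\|f(x)\|_v^2=v(x)$ satisfy a minimal linear relation, with coefficients $c_x$ say. It follows that $\sum_xc_xv(x)=0$. Up to scaling there are finitely many minimal relations, and the $v(x)$ are distinct Laurent monomials in $\mu$.
\end{proof}

In particular, the regions $R(X)$ overlap only in a set of measure zero.

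\subsection{Adding settings}
Let $Z\subset Z^+$. We call $Y\subset Z^+\setminus Z$ a \emph{relative basis} if the vectors $f(y)$, $y\in Y$, form a basis of a complement of $W(Z)$ in $W(Z^+)$. Restriction then identifies $T(Z^+)$ with $T(Z)\times\RR_{>0}^Y$, and for $x\in Z^+$ there is a unique expansion
\[
f(x)=g_x+\sum_{y\in Y}c_{xy}f(y),\qquad g_x\in W(Z).
\]

\begin{lemma}\label{l:extend}
Let $X\subset Z$, let $Y$ be a relative basis, and let $v\in T(Z^+)$. Then $v\in R(Z^+,X\cup Y)$ if and only if $v|_Z\in R(Z,X)$ and
\begin{equation}\label{eq:extend}
v(x)\ge\|g_x\|^2_{v|_Z}+\sum_{y\in Y}c_{xy}^2\,v(y)\qquad\text{for all }x\in Z^+\setminus(Z\cup Y).
\end{equation}
\end{lemma}

\begin{proof}
If $\nu$ has support $X\cup Y$, then $N$ is block diagonal, with one block $N_Z$ for $W(Z)$ and one for each $y\in Y$. It is invertible if and only if $N_Z$ is, and then
\[
f(x)^TN^{-1}f(x)=g_x^TN_Z^{-1}g_x+\sum_yc_{xy}^2/\nu_y .
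\]
On $Z$, condition~\eqref{eq:KW} says that $\nu|_Z$ is optimal for $v|_Z$. On $Y$ it says that $\nu_y=1/v(y)$. At the remaining points it becomes~\eqref{eq:extend}.
\end{proof}

\begin{example}\label{e:cube}
Let $C=\{0,1\}^{d+1}$. The only linear relation among the $f(x)$ is that their alternating sum vanishes, so $T(C)$ consists of the $v$ with alternating product one. The computation in Lemma~\ref{l:extend} shows that $R(C,C\setminus\{x\})$ is given by
\begin{equation}\label{eq:cap}
v(x)\ge\sum_{y\ne x}v(y).
\end{equation}
An optimal design omits at most one vertex. It is unique, because the entries of $f(x)f(x)^T$ include all squarefree monomials and these matrices are therefore linearly independent. Hence $R(C,C)$ is given by
\begin{equation}\label{eq:full}
v(x)<\sum_{y\ne x}v(y)\qquad\text{for all }x\in C .
\end{equation}
For $d=1$ this dichotomy appears in~\cite{GHS13,YMM}. For $x=(1,\dots,1)$, inequality~\eqref{eq:cap} is the case $k=d+1$ of~\cite[Theorem~3.3]{KOS}, where the condition $A\ne B$ under the product has to be read as $A\not\subseteq B$.
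\end{example}

\section{Universality of the regions of supports}\label{s:universal}

Regions live in a space whose dimension grows with $k$, so we compare them with other sets only up to a trivial factor.

\begin{defn}
A map $\pi\colon A\to B$ of semi-algebraic sets is \emph{trivial} if it is the first component of a semi-algebraic homeomorphism $A\to B\times\RR^a\times[0,\infty)^b$ for some $a,b\ge0$.
\end{defn}

We state the main theorem and discuss its consequences before turning to the proof, which is completed in Section~\ref{s:proof}. As input to an algorithm, polynomials are written as sums of monomials, with coefficients in binary and exponents in unary.

\begin{thm}\label{t:main}
Fix $d\ge2$. Let $P_i,Q_j$ be finitely many polynomials with integer coefficients, and let
\[
S=\{t\in\RR^n: P_i(t)\ge0\text{ and }Q_j(t)>0\text{ for all }i,j\}.
\]
One can compute in polynomial time a number $k$ and a set $X\subset\{0,1\}^k$ with the following properties in the interaction model of order $d$.
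\begin{enumerate}
\item There is a trivial map $R(X)\to S$ whose components are Laurent polynomials in $\mu$ with integer coefficients.
\item If there are no $P_i$ and $S\neq\emptyset$, then $R(X)$ has the full dimension $p$.
\end{enumerate}
\end{thm}

In case (2) the region is a $p$-dimensional manifold with boundary. Its interior is thus dense in it and is homotopy equivalent to $S$. Recall that $\exists\RR$ is the class of decision problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP.

\begin{cor}\label{c:main}
Fix $d\ge2$ and let $k$ vary.
\begin{enumerate}
\item A semi-algebraic set is the target of a trivial map from some region $R(X)$ if and only if it is locally closed.
\item Every nonempty finite simplicial complex is homotopy equivalent to a region of full dimension.
\item For every real algebraic number $\alpha$ there is a nonempty region $R(X)$ such that $\alpha$ lies in the field $\QQ(\mu)$ for every $\mu\in R(X)$.
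\item Given $k$ and a list $X$ of settings, it is $\exists\RR$-hard to decide whether $R(X)$ is nonempty, and also whether it has nonempty interior.
\end{enumerate}
\end{cor}

\begin{proof}
Realize a simplicial complex $K$ in the standard simplex $\Delta$ on its vertices. There it is the zero set of the nonnegative polynomial $q_K=\sum_{A\notin K}\prod_{i\in A}t_i$.

(1) Regions are locally compact by Proposition~\ref{p:basic}. The target of a trivial map inherits this property and is therefore locally closed. Conversely, let $S$ be locally closed and, without loss of generality, bounded. A triangulation of its closure that is compatible with $S$ \cite[Theorem~9.2.1]{BCR} gives a semi-algebraic homeomorphism from $S$ to the complement of a subcomplex $L$ in a complex $K$. Apply the theorem to $\{t\in\Delta:q_K\le0,\ q_L>0\}$.

(2) In a suitable semi-algebraic triangulation of $\Delta$, the function $q_K$ is linear on each simplex~\cite[Chapter~4]{Coste}. For small rational $\varepsilon>0$ the set $\{t\in\Delta:q_K<\varepsilon\}$ therefore deformation retracts onto $K$. As a manifold with boundary it is homotopy equivalent to its interior, which is defined by strict inequalities in the affine hull of $\Delta$.

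(3) Describe $S=\{\alpha\}$ by the minimal polynomial and an isolating interval.

(4) Solvability of strict polynomial inequalities is $\exists\RR$-complete, by a theorem of Schaefer and \v{S}tefankovi\v{c}; see~\cite[Proposition~3.5]{Mat}.
\end{proof}

The prototype for Theorem~\ref{t:main} is Mn\"ev's universality theorem for oriented matroids~\cite{Mnev}, and we borrow from it and from~\cite{Shor} the plan of imitating additions and multiplications one at a time. In algebraic statistics, De Loera and Onn~\cite{DLO} proved a universality theorem for Markov bases by locating arbitrary linear structures on faces of a fixed family of models. We also pass to a face, namely to the zero set of a nonnegative quadratic function on the cube. A difficulty specific to design is that the settings outside this face cannot be discarded. Some of them are needed to estimate the remaining parameters, and each of the others contributes an inequality.

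\begin{remark}
The model without interactions is universal as soon as the available settings may be restricted. Indeed, the proof first produces a set $Z$ of polynomial size and a trivial map $R(Z,X)\to S$. Choose monomials, including $1$, that form a basis of $V(Z)$. The nonconstant ones embed $Z$ into a cube, and on the image the design problem is that of order one. Deciding whether $R(Z,X)\ne\emptyset$ for listed sets $X\subset Z$ is thus $\exists\RR$-hard for $d=1$. It is in fact $\exists\RR$-complete, since~\eqref{eq:KW} is now a system of polynomial size in $\mu$, $\nu$, and $N^{-1}$.
\end{remark}

On the full cube our construction needs $d\ge2$, and it does not control the signs of the parameters. The following remains open.

\begin{question}
Does Theorem~\ref{t:main} hold for $d=1$? For $d\ge2$, does it hold within the orthant where all $\beta_A$ are negative?
\end{question}

\subsection{Arithmetic with cubes}\label{s:arith}
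From now on $d\ge2$ is fixed, and bounded means bounded in terms of $d$. We first show that polynomial conditions can be written in terms of separate design problems on small cubes, together with comparisons of their intensities.

Trivial maps are closed under composition and under pullback along continuous semi-algebraic maps. Suppose that a new variable ranges over a nonempty open or half-open interval of fixed type, whose finite endpoints are continuous semi-algebraic functions of the old variables. Then forgetting the new variable is trivial. We prove triviality by listing such choices.

\begin{lemma}\label{l:fill}
Let $B$ be a set of vertices of a cube that contains both parities. The map $\RR_{>0}^B\to\RR_{>0}^2$ given by the sum and the alternating product is trivial.
\end{lemma}

\begin{proof}
Set aside one even and one odd vertex. Choose the other values in turn, keeping their sum below the prescribed one. The last two values then have a prescribed sum and a prescribed ratio, which determine them.
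\end{proof}

\begin{defn}
A \emph{cube system} consists of finitely many blocks and comparisons. A \emph{block} is a cube $C$ with a subset $X_C$ and with one positive variable for each vertex. There are four kinds:
\begin{itemize}
\item a \emph{point} has dimension $0$ and $X_C=C$;
\item a \emph{full block} has dimension $d+1$ and $X_C=C$;
\item a \emph{capped block} has dimension $d+1$ and $X_C=C\setminus\{0\}$, and its variable at $0$ is the \emph{cap};
\item a \emph{large block} has dimension $2d+1$ and $X_C=C$.
\end{itemize}
A \emph{comparison} is a condition $a<b$ or $a=b$ on two distinct variables, where equalities may not involve a cap. A \emph{solution} is an assignment that lies in $R(C,X_C)$ on each block and satisfies all comparisons. The system is \emph{strict} if it has no large blocks and no equalities.
\end{defn}

Points are unconstrained, and full and capped blocks are described in Example~\ref{e:cube}. Solution sets are invariant under scaling. We single out one point as the unit, call it $1$, and measure all variables as multiples of it. An \emph{expression} is built by addition and multiplication from $1$ and variables other than caps.

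A condition on variables other than caps is \emph{expressible} if one can add blocks and comparisons so that the new solution set projects trivially onto the set of old solutions that satisfy the condition. It is \emph{strictly expressible} if no large blocks or equalities are added. Expressible conditions can be imposed one after another. In all constructions below, the number of additions is linear in the length of the expressions.

\begin{lemma}\label{l:strict}
For expressions $E$ and $E'$, the condition $E<E'$ is strictly expressible.
\end{lemma}

\begin{proof}
\emph{Step 1: $a+b<c$.} Add a capped block with cap $v_0$. Pick two more of its variables $v_1,v_2$, and let $\sigma$ be the sum of the remaining ones. These include both parities, since $d\ge2$. Impose $a<v_1$, $b<v_2$, and $v_0<c$. By~\eqref{eq:cap} we have $v_0\ge v_1+v_2+\sigma$, so $a+b<c$. Conversely, if $a+b<c$, all solutions arise by choosing
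\[
v_1\in(a,c-b),\quad v_2\in(b,c-v_1),\quad v_0\in(v_1+v_2,c),\quad\sigma\in(0,v_0-v_1-v_2],
\]
and applying Lemma~\ref{l:fill} to the remaining variables. Their alternating product is prescribed because that of the whole block is one.

\emph{Step 2: $ab<ce$.} Add a capped block and split it into $n=2^d$ parallel edges. Let $u_i$ and $u_i'$ be the variables at the even and odd end of the $i$th edge, where $u_n$ is the cap, and put $\rho_i=u_i/u_i'$. The conditions of the block are
\[
\rho_1\cdots\rho_n=1,\qquad(\rho_n-1)u_n'\ge\sum_{i<n}(u_i+u_i').
\]
Impose $a<u_1$, $b<u_2$, $u_1'<c$, $u_2'<e$, and $u_i'<u_i$ for $3\le i<n$. Then $\rho_3,\dots,\rho_n>1$, so $ab<u_1u_2<u_1'u_2'<ce$. Conversely, if $ab<ce$, choose
\[
u_1\in(a,ce/b),\quad u_2\in(b,ce/u_1),\quad u_1'\in(u_1u_2/e,c),\quad u_2'\in(u_1u_2/u_1',e).
\]
For $3\le i<n$ choose $\rho_i\in(1,(\rho_1\cdots\rho_{i-1})^{-1})$ and $u_i'>0$. This determines $\rho_n>1$, and $u_n'$ ranges over a closed half-line.

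\emph{Step 3: $E<s$, for a variable $s$ not occurring in $E$.} If $E$ is a variable, this is a comparison. If $E=E_1+E_2$, add points $s_1,s_2$ and impose $E_1<s_1$, $E_2<s_2$, and $s_1+s_2<s$, by induction and Step~1. The choices are $s_1\in(E_1,s-E_2)$ and $s_2\in(E_2,s-s_1)$. If $E=E_1E_2$, impose $s_1s_2<s\cdot1$ instead, by Step~2. The choices are $s_1\in(E_1,s/E_2)$ and $s_2\in(E_2,s/s_1)$.

\emph{Step 4: $c<a+b$.} Add a full block, pick three of its variables $v_0,v_1,v_2$, and let $\sigma$ be the sum of the others. Using Step~3, impose
\[
v_1<a,\quad v_2<b,\quad c+\sigma<v_0,\quad v_1+\sigma<v_0,\quad v_2+\sigma<v_0 .
\]
Now $v_0$ is the largest variable of the block, so~\eqref{eq:full} reduces to $v_0<v_1+v_2+\sigma$. Hence $c<a+b$. Conversely, if $c<a+b$, choose $\sigma>0$ and
\begin{gather*}
v_1\in(\max(0,c-b),a),\qquad v_2\in(\max(0,c-v_1),b),\\
v_0-\sigma\in(\max(c,v_1,v_2),\,v_1+v_2),
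\end{gather*}
and apply Lemma~\ref{l:fill}.

\emph{Step 5: $s<E$.} Proceed as in Step~3 with all inequalities reversed, using Steps~4 and~2. For a sum the choices are $s_1\in(\max(0,s-E_2),E_1)$ and $s_2\in(\max(0,s-s_1),E_2)$. For a product they are $s_1\in(s/E_2,E_1)$ and $s_2\in(s/s_1,E_2)$.

Finally, to express $E<E'$, add a point $s$ and impose $E<s$ and $s<E'$.
\end{proof}

Additive equations come from large blocks.

\begin{lemma}\label{l:large}
Let $C=\{0,1\}^{2d+1}$. For $\gamma\colon\{0,1\}^2\to\RR_{>0}$ and $r>0$ put
\[
v_{\gamma,r}(x)=\gamma_{x_1x_2}\,r^{x_3+\dots+x_{2d+1}},\qquad
\tau(\gamma)=\sum_{i,j}\bigl(\gamma_{ij}+\gamma_{ij}^{-1}\bigr).
\]
There is an integer $n$, depending only on $d$, such that for $1<r<1+\tau(\gamma)^{-n}$ we have $v_{\gamma,r}\in R(C,C)$ if and only if $\gamma_{00}+\gamma_{11}=\gamma_{01}+\gamma_{10}$.
\end{lemma}

\begin{proof}
Let $U\subset T(C)$ be the open set of those $v$ for which $N(v)$ lies in the relative interior of the cone generated by all $f(x)f(x)^T$. We claim that $R(C,C)$ consists of the $v\in U$ with alternating sum zero. If $v\in R(C,C)$, then $v\in U$, and $v(x)=\|f(x)\|_v^2$ has degree at most $2d$. Conversely, if $v$ has degree at most $2d$, then $v(x)=f(x)^THf(x)$ for some matrix $H$, and $\sum_x\nu_xv(x)=\tr(HN)$ depends only on $N$. Every $\nu\geq0$ that represents $N(v)$ therefore comes from a design, which is optimal. If $v\in U$, we can take $\nu>0$. This proves the claim.

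Since $d\ge2$, we have $v_{\gamma,r}\in T(C)$. Its alternating sum equals
\[
(\gamma_{00}-\gamma_{01}-\gamma_{10}+\gamma_{11})(1-r)^{2d-1}.
\]
It remains to show that $v_{\gamma,r}\in U$ in the stated range.

For $r=1$, the problem is invariant under exchanging $0$ and $1$ in any of the last $2d-1$ coordinates. By concavity, averaging gives an optimal design whose weights depend only on $(x_1,x_2)$. All four weights are positive. Otherwise the indicator function of one value of $(x_1,x_2)$, a nonzero element of $V(C)$, would vanish on the support, and $N$ would be singular. Thus $v_{\gamma,1}\in U$.

Let $\delta(\gamma)$ be the largest $\delta\le1$ such that $v_{\gamma,r}\in U$ for $1\le r<1+\delta$. As $U$ is open, $\delta$ is bounded away from zero on each of the compact sets $\{\tau\le s\}$, $s\ge8$. The function $s\mapsto\sup_{\tau(\gamma)\le s}1/\delta(\gamma)$ is therefore finite, nondecreasing, and semi-algebraic. A semi-algebraic function of one variable grows at most polynomially~\cite[Proposition~2.6.1]{BCR}, so this one is at most $s^n$ on $[8,\infty)$ for some $n$. Since $\tau\ge8$, we get $\delta(\gamma)\ge\tau(\gamma)^{-n}$.
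\end{proof}

\begin{lemma}\label{l:closed}
For expressions $E$ and $E'$, the conditions $E=E'$ and $E\ge E'$ are expressible.
\end{lemma}

\begin{proof}
\emph{Step 1: $ab=c$.} Add a point $s$ with $s>a,b,c,1$, and add a full block. Equate two of its even variables to $a,b$, two odd ones to $c,1$, and all others to $s$. The largest value occurs at least twice, so~\eqref{eq:full} holds. The alternating product is one exactly if $ab=c$.

\emph{Step 2: $a+e=b+c$.} Put $(\gamma_{00},\gamma_{01},\gamma_{10},\gamma_{11})=(a,b,c,e)$. Add a point $r$ and impose $1<r<1+\tau(\gamma)^{-n}$ by Lemma~\ref{l:strict}, after clearing denominators. Add a large block, and use Step~1 repeatedly to equate its variables to the monomials $v_{\gamma,r}(x)$. Lemma~\ref{l:large} applies.

\emph{Step 3: $a+b=c$.} Add points $u,s$, and use Steps~1 and~2 to impose
\[
u>1,\qquad s+a=ua+ub,\qquad s+c=uc+b .
\]
The first equation determines a positive $s$. The second then says $(u-1)(a+b-c)=0$.

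By Steps~1 and~3 we can add a point that equals any given expression. This settles $E=E'$ and reduces $E\ge E'$ to the following case.

\emph{Step 4: $a\ge b$.} Add a capped block with cap $v_0$. Equate another of its variables to $b$, and let $\sigma$ be the sum of the remaining ones. Let $\Pi_0$ be the product of the even variables other than the cap, and $\Pi_1$ the product of the odd ones. Impose $(a+\sigma)\Pi_0=\Pi_1$. Since $v_0\Pi_0=\Pi_1$, this says $v_0=a+\sigma$, and~\eqref{eq:cap} becomes $a\ge b$. The solutions arise by choosing $\sigma>0$ and applying Lemma~\ref{l:fill}.
\end{proof}

\subsection{Gluing sets of settings}\label{s:glue}
Next we turn a cube system into a single design problem on a subset $Z$ of a cube. To return to the full cube afterwards, we maintain the following structure.

\begin{defn}
A \emph{penalty} for $Z\subset\{0,1\}^k$ is an integer polynomial of degree at most two that vanishes on $Z$ and takes pairwise distinct positive values on $\{0,1\}^k\setminus Z$.
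\end{defn}

The full cube has the penalty $0$. A \emph{face} of $Z$ is the zero set in $Z$ of an affine function that is nonnegative on $Z$. The function can be taken with integer coefficients. Single points are faces, and faces of faces are faces. An \emph{edge} is a face with two elements. An edge $\{g_0,g_1\}$ of $G$ is \emph{simple} if no other pair of points of $G$ has the difference $g_1-g_0$.

Let $F=\{z_0,z_1\}$ be an edge of $Z\subset\{0,1\}^k$, and let $F'=\{g_0,g_1\}$ be a simple edge of $G\subset\{0,1\}^l$. Choose functions $\varphi$ and $\psi$, each a coordinate or one minus a coordinate, with $\varphi(z_i)=\psi(g_i)=i$. We also allow $F$ and $F'$ both to be single points, in which case $z_0=z_1$, $g_0=g_1$, and $\varphi=\psi=0$. The result of \emph{gluing} $G$ to $Z$ along $F$ is
\[
Z^+=\{(x,g_{\varphi(x)}):x\in Z\}\cup\{(z_{\psi(y)},y):y\in G\}\subset\{0,1\}^{k+l}.
\]
The two parts are injective affine images of $Z$ and $G$, and we identify them with these sets. They meet exactly in the points $(z_i,g_i)$.

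\begin{lemma}\label{l:glue}
In this situation the following hold.
\begin{enumerate}
\item $Z$ and $G$ are faces of $Z^+$.
\item A function lies in $V(Z^+)$ if and only if its restrictions lie in $V(Z)$ and $V(G)$. Equivalently, the linear relations among the regression vectors on $Z^+$ are generated by those on $Z$ and those on $G$.
\item If $Z$ and $G$ have penalties $h$ and $h'$, then $Z^+$ has a penalty $h^+$ such that $h(x)<h(x')$ implies $h^+(x,y)<h^+(x',y')$ for all $y,y'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L$ and $L'$ be integer affine functions defining the faces $F$ and $F'$. Then $L'(y)$ and $L(x)$ define $Z$ and $G$ in $Z^+$, which proves~(1). Let $P$ and $Q$ be polynomials of degree at most $d$ with $P(z_i)=Q(g_i)$. The function $P(z_{\psi(y)})$ is affine in $y$, and $P(x)+Q(y)-P(z_{\psi(y)})$ restricts to $P$ on $Z$ and to $Q$ on $G$. This proves~(2).

For (3), consider the affine maps $\bar x=x-z_{\varphi(x)}$, $\bar y=y-g_{\psi(y)}$, and $\eta=\varphi(x)-\psi(y)$. Form the ordered list
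\[
h(x),\quad h'(y),\quad\eta^2,\quad L(x)L'(y),\quad(\eta x_i)_i,\quad(\eta y_j)_j,\quad(\bar x_i\bar y_j)_{i,j}
\]
of integer polynomials of degree at most two. All of them vanish on $Z^+$. If the first four vanish at a point of the cube, then that point lies in $Z^+$. At any other point, the first nonzero entry is among these four and is positive.

We show that the values of the list determine a point $(x,y)\notin Z^+$. This is clear if $\eta\ne0$, so let $\eta=0$. If $h(x)\neq0$, then $h(x)$ determines $x$, and $\bar x\ne0$. The last entries then determine $\bar y$, and $y=\bar y+g_{\varphi(x)}$. The case $h'(y)\neq0$ is symmetric. In the remaining case $x\in Z\setminus F$ and $y\in G\setminus F'$. The vectors $\bar x,\bar y$ are nonzero with entries in $\{0,\pm1\}$, so the products $\bar x_i\bar y_j$ determine them up to a common sign. The sign is fixed because the linear part of $L$ takes the positive value $L(x)$ at $\bar x$. Two different points with the same $\bar x,\bar y$ would have different values of $\psi$. Their second components would be points of $G\setminus F'$ with difference $\pm(g_1-g_0)$, contrary to simplicity.

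Write the list as $q_1,\dots,q_n$. Choose an integer $K$ that exceeds $1+2|q_i|$ on the whole cube for all $i\ge2$. Then $h^+=\sum_iK^{n-i}q_i$ orders points as the list does lexicographically, and it has the required properties.
\end{proof}

The \emph{double cube} $D_n=(\{0,1\}^n\times\{0\})\cup(\{0\}\times\{0,1\}^n)$ arises by gluing two cubes at the origin, which we call its \emph{center}. It therefore has a penalty. For nonzero $a,b\in\{0,1\}^n$, the points $(a,0)$ and $(0,b)$ form an edge, defined by
\[
1-\frac1{|a|}\sum_i(2a_i-1)x_i-\frac1{|b|}\sum_i(2b_i-1)y_i .
\]
This edge is simple: if $(x',y')-(x,y)=(-a,b)$ in $D_n$, then $x\ne0$ and $y'\ne0$, hence $y=0$ and $x'=0$. A double cube can thus be glued along any edge of any set. We call $(a,0)$ and $(0,b)$ its \emph{terminals}.

The next two lemmas realize the two kinds of comparisons.

\begin{lemma}\label{l:less}
Let $X\subset Z$ and let $\{z,z'\}$ be an edge of $Z$. By gluing a bounded number of double cubes one obtains a set $Z^+$ and a relative basis $Y$ such that restriction is a trivial map
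\[
R(Z^+,X\cup Y)\to\{v\in R(Z,X):v(z)<v(z')\}
\]
with fibers of dimension $|Y|$.
\end{lemma}

\begin{proof}
All double cubes in this proof are copies of $D_{d+1}$ whose terminals are neighbors of the center. Glue one along $\{z,z'\}$ and call its center $m$. Its first cube contains the edge $(a,b)=(z,m)$, and its second cube contains the edge $(a,b)=(m,z')$. We carry out the following construction in each of the two cubes.

Let $n=2^d-1$, and let $\{x_i,y_i\}$, $1\le i\le n$, be the other edges parallel to $\{a,b\}$, where $x_i$ has the parity of $a$. For each $i<n$ glue a double cube along $\{y_i,x_i\}$, which is an edge by Lemma~\ref{l:glue}(1). Let $m_i$ be its center, and let $B_i$ and $B_i'$ be the remaining new vertices in the cubes containing $y_i$ and $x_i$, respectively. By Lemma~\ref{l:glue}(2), the new linear relations are generated by
\begin{gather*}
f(m_i)-f(y_i)=\sum_{u\in B_i}\pm f(u),\qquad f(x_i)-f(m_i)=\sum_{u\in B_i'}\pm f(u)\qquad(i<n),\\
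\sum_{i=1}^n\bigl(f(x_i)-f(y_i)\bigr)=f(b)-f(a),
\end{gather*}
where the signs alternate with parity. These relations can be solved in turn for the $f(m_i)$, the $f(x_i)$ with $i<n$, and $f(x_n)$. Hence $m$ and all $y_i$, $B_i$, $B_i'$, taken from both cubes, form a relative basis $Y$.

Let $\sigma_i$ and $\sigma_i'$ be the sums of $v$ over $B_i$ and $B_i'$, and put $\rho_i=v(x_i)/v(y_i)$. The last relation gives $\rho_1\cdots\rho_n=v(b)/v(a)$. The inequalities~\eqref{eq:extend} are
\begin{equation}\label{eq:less}
\begin{gathered}
v(m_i)\ge v(y_i)+\sigma_i,\qquad(\rho_i-1)\,v(y_i)\ge\sigma_i+\sigma_i'\qquad(i<n),\\
(\rho_n-1)\,v(y_n)\ge\kappa+v(m)+\sum_{i<n}(\sigma_i+\sigma_i'),
\end{gathered}
\end{equation}
where $\kappa=\|f(z)\|^2_{v|_Z}$ in the first cube and $\kappa=\|f(z')\|^2_{v|_Z}$ in the second. They force all $\rho_i>1$. Thus $v(z)<v(m)<v(z')$.

Conversely, let $v\in R(Z,X)$ with $v(z)<v(z')$. Its extensions are obtained as follows. Choose $v(m)\in(v(z),v(z'))$. In each cube and for $i<n$, choose $\sigma_i,\sigma_i'>0$ and
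\[
\rho_i\in\Bigl(1,\ \frac{v(b)}{v(a)\rho_1\cdots\rho_{i-1}}\Bigr).
\]
This determines $\rho_n>1$. Next choose the $v(y_i)$, and then the $v(m_i)$, in the closed half-lines given by~\eqref{eq:less}. The sum and the alternating product of $v$ on each $B_i$ and $B_i'$ are now prescribed, and Lemma~\ref{l:fill} applies. Restriction is therefore trivial. All inequalities~\eqref{eq:less} can be satisfied strictly, so the fibers have dimension $|Y|$.
\end{proof}

\begin{lemma}\label{l:equal}
Let $X\subset Z$ and let $\{z,z'\}\subset X$ be an edge of $Z$. By gluing one double cube one obtains a set $Z^+$ and a relative basis $Y$ such that restriction is a homeomorphism
\[
R(Z^+,X\cup Y)\to\{v\in R(Z,X):v(z)=v(z')\}.
\]
\end{lemma}

\begin{proof}
We use the classical orthogonality of the half fractions of $C=\{0,1\}^{2d+1}$. The $4^d$ characters $\chi_A(x)=\prod_{i\in A}(-1)^{x_i}$ with $|A|\le d$ form a basis of $V(C)$. They are orthogonal on the $4^d$ even vertices, and also on the odd ones, because the symmetric difference of two such sets $A$ is never the whole ground set. Each half therefore gives a basis of $W(C)$, and for odd $x$ we have
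\[
f(x)=\sum_{y\text{ even}}c_{xy}f(y),\qquad c_{xy}=4^{-d}\sum_{|A|\le d}\chi_A(x)\chi_A(y).
\]
The matrix $(c_{xy})$ is orthogonal, so $(c_{xy}^2)$ is doubly stochastic. If $x$ and $y$ are neighbors, then $c_{xy}=4^{-d}\binom{2d}{d}\ne0$.

Glue $D_{2d+1}$ along $\{z,z'\}$, with even terminals. The even vertices of the two cubes other than the terminals form a relative basis $Y$, by Lemma~\ref{l:glue}(2). On $R(Z,X)$ we have $\|f(z)\|^2_v=v(z)$ and $\|f(z')\|^2_v=v(z')$, since $z,z'\in X$. In either cube,~\eqref{eq:extend} thus says that $v(x)\ge\sum_yc_{xy}^2v(y)$ for all odd $x$. By Jensen's inequality,
\[
\sum_{x\text{ odd}}\log v(x)\ge\sum_{x\text{ odd}}\log\sum_{y\text{ even}}c_{xy}^2v(y)\ge\sum_{y\text{ even}}\log v(y).
\]
The outer terms are equal because $\log v$ has degree at most $d$. Equality throughout forces $v(x)=v(y)$ whenever $c_{xy}\ne0$, so $v$ is constant on each cube. The cubes share the center, hence $v(z)=v(z')$. Conversely, if $v(z)=v(z')$, the constant extension satisfies all inequalities.
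\end{proof}

\begin{prop}\label{p:realize}
For every cube system there are sets $X\subset Z$, where $Z$ has a penalty, such that evaluation of $v$ at suitable points of $Z$ is a trivial map from $R(Z,X)$ onto the solution set. If the system is strict and has a solution, then $\dim R(Z,X)=\dim W(Z)$.
\end{prop}

\begin{proof}
We may assume that each comparison involves two different blocks. Otherwise add a point $s$, and replace $a<b$ by $a<s<b$, or $a=b$ by $a=s=b$.

Start from the one-point set $\{0,1\}^0$, the root. For each block $C_j$, glue a copy of $\{0,1\}$ to the root and glue $C_j$ to its other end, using the origin of the new cube both times. The resulting set $Z_0$ has a coordinate $t_j$ and a group of coordinates $u_j$ for each block. It consists of the origin and of the sets $C_j$, on which $t_j=1$, the group $u_j$ is arbitrary, and all other coordinates vanish. The function $t_j$ and the nonconstant monomials in $u_j$ vanish off $C_j$, so $W(Z_0)$ is the direct sum of the $W(C_j)$ and a line for the root. Let $X_0$ consist of the root and the sets $X_{C_j}$. By~\eqref{eq:product}, $R(Z_0,X_0)$ is the product of $\RR_{>0}$ and the regions of the blocks.

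Any two points $a\in C_i$ and $b\in C_j$ with $i\ne j$ form an edge of $Z_0$. To see this, put
\[
L_a=\sum_{l:\,a_l=1}(t_i-u_{il})+\sum_{l:\,a_l=0}u_{il},
\]
which is the Hamming distance to $a$ on $C_i$ and zero elsewhere on $Z_0$. The edge is defined by $1-t_i-t_j+L_a+L_b$. By Lemma~\ref{l:glue}(1) it remains an edge after further gluings. We can therefore apply Lemma~\ref{l:less} or~\ref{l:equal} to each comparison in turn. This gives $Z$ and $X$, and Lemma~\ref{l:glue}(3) gives the penalty.

Suppose that the system is strict and has a solution. In each capped block, multiply the cap and divide another even variable by a factor slightly larger than one. All inequalities now hold strictly, so the solutions, together with the value at the root, contain an open subset of $T(Z_0)$. Each use of Lemma~\ref{l:less} adds $|Y|$ both to the dimension of the fibers and to the dimension of $W$.
\end{proof}

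\subsection{Proof of Theorem~\ref{t:main}}\label{s:proof}
It remains to make all settings available again. Let $h$ be a penalty for $Z\subset\{0,1\}^k$. Its \emph{greedy set} $Y$ consists of the points $y\notin Z$ for which $f(y)$ is not in the span of the vectors $f(x)$ with $h(x)<h(y)$. Since $h$ has no ties outside $Z$, this is a relative basis for $Z\subset\{0,1\}^k$.

\begin{lemma}\label{l:complete}
For every $X\subset Z$, restriction is a trivial map $R(X\cup Y)\to R(Z,X)$ with fibers of dimension $|Y|$.
\end{lemma}

\begin{proof}
We may assume that $Z$ is not the full cube. As $d\ge2$, the penalty is a nonzero element of $V(\{0,1\}^k)$ that vanishes on $Z$. In particular there is some $y_1\in Y$. Every $v\in T(\{0,1\}^k)$ can be written uniquely as
\[
v(x)=s^{h(x)}u(x),\qquad s>0,\quad u\in T(\{0,1\}^k),\quad u(y_1)=1 .
\]
This change of coordinates is semi-algebraic because $h$ has integer values. The function $u$ is given by $u|_Z=v|_Z$ and by arbitrary positive values on $Y\setminus\{y_1\}$. For $x\notin Z\cup Y$, inequality~\eqref{eq:extend} becomes
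\[
u(x)\ge s^{-h(x)}\|g_x\|^2_{v|_Z}+\sum_{y\in Y}c_{xy}^2\,u(y)\,s^{h(y)-h(x)} .
\]
By the definition of $Y$, we have $c_{xy}=0$ unless $h(y)<h(x)$. Some term on the right is nonzero, since $f(x)\ne0$. The right side therefore decreases strictly from $\infty$ to $0$ as $s$ runs through $(0,\infty)$. The inequality is thus equivalent to $s\ge s_x(u)$ for a positive continuous semi-algebraic function $s_x$. All these inequalities together restrict $s$ to the half-line $s\ge\max_xs_x(u)$, and they leave $s$ free if there is no such $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Start with the unit and with points $a_i,b_i$, $1\le i\le n$, and substitute $t_i=a_i-b_i$. Each inequality defining $S$ takes the form $E\ge E'$ or $E>E'$ for two expressions, if necessary after adding $1$ to both sides. Impose these conditions by Lemmas~\ref{l:strict} and~\ref{l:closed}. Given $t\in S$, the value of the unit is free and $b_i$ ranges over $(\max(0,-t_i),\infty)$. The solution set of the resulting cube system therefore maps trivially onto $S$. The system is strict if there are no $P_i$.

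Proposition~\ref{p:realize} turns the system into a pair $X'\subset Z$ with a penalty. Let $Y$ be the greedy set and put $X=X'\cup Y$. By Lemma~\ref{l:complete}, the composition
\[
R(X)\to R(Z,X')\to S
\]
is trivial. Its components have the form $(v(x)-v(x'))/v(x'')$ for fixed settings $x,x',x''$, so they are integer Laurent polynomials in $\mu$. In the strict case with $S\ne\emptyset$, the dimension of $R(X)$ is $\dim W(Z)+|Y|=p$.

We check the running time. A product of $e$ differences can be written as a difference of two expressions of length $O(e^2)$, by splitting it into halves recursively. A positive integer has an expression whose length is linear in its number of digits. The cube system thus has polynomial size. Each block and comparison causes a bounded number of gluings, and each gluing adds a bounded number of coordinates and points. Hence $k$ and $|Z|$ are polynomial. In Lemma~\ref{l:glue}(3), a function $L$ of polynomial bit size can be found by linear programming, the list has $O(k)$ entries, and $K$ does not depend on $h$. Each gluing therefore adds polynomially many bits to the coefficients of the penalty.

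The greedy set can be updated along with the gluings, without a search through the whole cube. Let $Y$ be the greedy set for $(Z,h)$ before a gluing, and let $x\notin Z\cup Y$. Then $f(x)$ is a linear combination of vectors $f(x')$ with $h(x')<h(x)$. For fixed $y\in\{0,1\}^l$, each entry of $f(x,y)$ has degree at most $d$ in $x$, so $f(x,y)$ is the same combination of the vectors $f(x',y)$. These points have smaller penalty by Lemma~\ref{l:glue}(3). The new greedy set is therefore contained in $(Z\cup Y)\times\{0,1\}^l$. This set has polynomial size, since $|Y|\le p=O(k^d)$ and $l$ is bounded. Sorting it by $h^+$ and applying Gaussian elimination yields the new greedy set.
\end{proof}

\section{The convex geometry of a fixed design}\label{s:convex}

We now prescribe the weights as well as the support, and we use the coordinates $\beta$. The result holds for all $d\ge1$, and indeed for Poisson regression with any regression function whose values on a finite set of settings span $\RR^p$. Put
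\[
\Phi(w,\beta)=\log\det M(w,\beta),\qquad\Phi^*(\beta)=\max_w\Phi(w,\beta).
\]
By the Cauchy--Binet formula, $\det M(w,\beta)$ is a nonnegative combination of exponentials of linear forms in $\beta$. For a nonsingular design, $\Phi(w,\cdot)$ is therefore convex, and so is $\Phi^*$. This use of the formula is familiar from Barthe's work on Brascamp--Lieb inequalities~\cite{Barthe}.

\begin{thm}\label{t:convex}
For every design $w$, the region $R(w)$ is closed and convex, and $\Phi^*$ is affine on it. For any two designs, $R(w)\cap R(w')$ is a possibly empty face of both convex sets.
\end{thm}

\begin{proof}
The region is closed by continuity. At $\beta\in R(w)$, the equalities in~\eqref{eq:KW} give
\[
\nabla_\beta\Phi(w,\beta)=\sum_xw_x\,\lambda(x,\beta)\bigl(f(x)^TM(w,\beta)^{-1}f(x)\bigr)f(x)=p\sum_xw_xf(x),
\]
which does not depend on $\beta$. Consider a segment with both endpoints in $R(w)$. The convex function $\Phi(w,\cdot)$ has the same derivative at both ends, so it is affine on the segment. The convex function $\Phi^*$ agrees with it at the ends, hence $\Phi^*\le\Phi(w,\cdot)$ in between. Thus the segment lies in $R(w)$, and $\Phi^*$ is affine on it.

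Suppose that an interior point of this segment also lies in $R(w')$. On the segment, $\Phi(w',\cdot)-\Phi^*$ is convex and nonpositive, and it vanishes at that point. It then vanishes identically, so the whole segment lies in $R(w')$.
\end{proof}

\begin{example}
A design that is optimal at the vertices of a polytope of parameters is optimal on the whole polytope. Finitely many applications of the equivalence theorem can thus certify that a design is unaffected by a given uncertainty about the parameters.
\end{example}

\begin{example}
An optimal design with exactly $p$ support points has equal weights. If $|X|=p$, then $R(X)$ is therefore convex. In~\cite[Question~3.7]{KOS} it is asked whether saturated designs other than the corner design can be optimal for negative parameters. For each candidate this is a convex feasibility problem in $\beta$. If the candidate is invariant under a group of permutations of the rules, averaging shows that it suffices to test invariant parameters.
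\end{example}

Theorems~\ref{t:main} and~\ref{t:convex} together locate the difficulty of the design problem. Each region $R(X)$ is a union of convex sets $R(w)$, and its topology comes from the way in which the optimal weights vary. In our construction of full-dimensional regions, the only linear relations among the regression vectors of the support belong to pairwise disjoint cubes of dimension $d+1$. This departure from saturation already produces every finite homotopy type. It would be interesting to know how the topology of $R(X)$ is limited by the excess $|X|-p$.

\end{document}
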